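# The price of feedback linearization in nonsmooth constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a smooth, possibly nonconvex function plus a convex nonsmooth term under $m$ linear equality constraints, when only the proximal operator of the unconstrained term is available. Under the proximal Polyak–Łojasiewicz condition with condition number $\kappa$, we prove that the optimal number of proximal evaluations for deterministic algorithms is $\Theta(m\kappa\log(1/\varepsilon))$. The upper bound is attained by a multiplier controller that performs feedback linearization with $O(m)$ evaluations per step on average. It needs no compatibility between the nonsmooth term and the constraints. The lower bound holds even if the smooth term is a known quadratic. When the constrained objective is strongly convex, but its smooth part need not be convex, we show that the complexity is $m\sqrt\kappa\log(1/\varepsilon)$ up to a factor $\log\kappa$.

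## 1 Introduction

In many composite problems with linear constraints, both the proximal operator of the nonsmooth term and the projection onto the constraints are cheap, while the proximal operator of their combination is not. Yet it is the combined operator that the proximal gradient method needs in order to converge linearly under the proximal Polyak–Łojasiewicz (PŁ) condition [2].

Controlled multipliers optimization [3], [4] keeps the constraints explicit and regulates their residual through the Lagrange multipliers. Within this framework, Cerone, Fosson, Pirrera, Re and Regruto [1] design a discrete-time feedback linearization (FL) controller. Their PŁ theorem assumes that the combined operator factors into the two cheap ones. We show in Sec. 2.2 that this happens only when the nonsmooth term decouples from the constraints, and that otherwise their controller can miss the solution. This leaves the main question open: which exponential rate can a multiplier controller, or any other algorithm, guarantee in general?

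The closest upper bounds use cutting planes in the multiplier space [5], [6]. For a strongly convex smooth term, Xu [5] obtains complexity $O(m\sqrt\kappa\log^3(1/\varepsilon))$. For saddle problems that are strongly convex in the primal variable, Fomin and Gasnikov [7] obtain $O((m+\sqrt{m\kappa})\log(1/\varepsilon))$. Thus, with convexity, one need not pay a factor $m$ at each step. Under the PŁ condition, solving each proximal subproblem from scratch by cutting planes costs $O(m\kappa\log^2(1/\varepsilon))$ in total.

On the other side, Yue, Fang and Lin [8] prove an $\Omega(\kappa\log(1/\varepsilon))$ gradient lower bound for unconstrained PŁ problems. Lower bounds for nonconvex minimax problems [9], [10] place no limit on the dual dimension. None of these results determines whether a fixed number of linear constraints multiplies the cost.

We prove that it does, through two contributions.

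1. We design a controller that carries its information on the multipliers from one step to the next. It needs $O(m\kappa\log(1/\varepsilon))$ proximal evaluations under the PŁ condition. An accelerated version needs $O(m\sqrt\kappa\log(2\kappa)\log(1/\varepsilon))$ when the constrained objective is strongly convex.
2. We prove lower bounds $\Omega(m\kappa\log(1/\varepsilon))$ and $\Omega(m\sqrt\kappa\log(1/\varepsilon))$ for these two classes. They hold for all deterministic algorithms, with arbitrary memory and step sizes. Both follow from one construction, in which the same $m$ constraints hide a new sign pattern at every link of a chain.

The controller builds on the center-of-gravity and level methods [11], [12]. Volume accounting across epochs also appears in [7], for a fixed dual function; ours changes at every step. The lower bound uses resisting oracles and hidden chains as in [11], [13], [14], and the idea of delaying a primal chain by dual variables as in [9]. The new ingredients are the reuse of the dual variables and a mechanism that resists every proximal step size.

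**Outline.** Sec. 2 fixes the setting. Sec. 3 presents the controller and its convergence rates. Sec. 4 proves the lower bounds, and Sec. 5 lists what remains open.

**Notation.** $\|\cdot\|$ is the Euclidean norm, $e_i$ is the $i$-th coordinate vector of $\mathbb R^m$, and $\iota_{\mathcal K}$ is the indicator function of $\mathcal K$. Logarithms are natural. Volumes in $\mathbb R^m$ are normalized so that the unit ball has volume one.

## 2 Problem statement and Background

We consider
$$\min_{x\in\mathbb R^n}\ F(x)\doteq f(x)+g(x)\quad\text{s.t.}\quad h(x)=Cx+d=0, \tag{1}$$
with $C\in\mathbb R^{m,n}$ and $m\ge1$. Let $\mathcal C=\{h=0\}$, $\bar g=g+\iota_{\mathcal C}$ and $\bar F=f+\bar g$. We suppose that $F^\star=\inf\bar F$ is finite and write $\mathcal X^\star$ for the set of minimizers.

**Assumption 1.** $\nabla f$ is $L$-Lipschitz, and $g:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, closed and convex.

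**Assumption 2.** $CC^\top=I$.

Any constraint of full row rank takes this form after multiplication by $(CC^\top)^{-1/2}$.

**Assumption 3.** We are given a finite set $\mathcal S_0\subset\operatorname{dom}g$, the values of $g$ on it, and a point $x_0\in\mathcal S_0\cap\mathcal C$. The convex hull of $h(\mathcal S_0)$ contains a ball of radius $\varrho>0$ centered at the origin.

Such data exist exactly when the Slater condition $0\in\operatorname{int}h(\operatorname{dom}g)$ holds. If $g$ is finite, one can take any $x_0\in\mathcal C$ together with the points $x_0\pm C^\top e_i$.

Let $\Delta>0$ be an upper bound on $\bar F(x_0)-F^\star$, and set
$$B=\max\Big\{\Delta,\ L\varrho^2,\ \max_{p\in\mathcal S_0}\big(F(p)-F^\star+2L\|p-x_0\|^2\big)\Big\},\quad \Lambda=\frac{3B^2}{L\varrho^3},\quad \chi=\frac{\Lambda^2}{L\Delta}\ge9.$$
The number $\chi$ enters our bounds only through an additive term of order $m\log\chi$.

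**Definition 1 (Proximal PŁ condition [2]).** Problem (1) is $\kappa$-PŁ, with $\kappa\ge1$, if for all $x\in\operatorname{dom}\bar F$,
$$\mathcal D(x)\doteq\bar g(x)-\min_z\Big\{\langle\nabla f(x),z-x\rangle+\frac L2\|z-x\|^2+\bar g(z)\Big\}\ \ge\ \frac{\bar F(x)-F^\star}{\kappa}.$$

This is the hypothesis of [1, Theorem 2], with PŁ constant $L/\kappa$.

### 2.1 Proximal operators

For a proper closed convex $\psi$ and $\mu>0$, let
$$M_{\mu\psi}(w)=\min_z\Big\{\psi(z)+\frac1{2\mu}\|z-w\|^2\Big\},$$
and let $\operatorname{prox}_{\mu\psi}(w)$ be the minimizer. The function $M_{\mu\psi}$ is convex, and its gradient $(w-\operatorname{prox}_{\mu\psi}(w))/\mu$ is $1/\mu$-Lipschitz.

A *call* takes any pair $(w,\mu)$ and returns $p=\operatorname{prox}_{\mu g}(w)$ and $g(p)$. An *algorithm* is any deterministic rule that knows $f,C,d,L,\kappa,\Delta$ and the data of Assumption 3, and otherwise learns about $g$ only through calls.

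**Lemma 1.** If $\psi_1\ge\psi_2$ are proper, closed and convex, then $\sqrt{M_{\mu\psi_1}-M_{\mu\psi_2}}$ is Lipschitz with constant $1/\sqrt{2\mu}$.

**Proof.** The difference $\Gamma=M_{\mu\psi_1}-M_{\mu\psi_2}$ satisfies
$$0\le\Gamma(w+s)\le\Gamma(w)+\langle\nabla\Gamma(w),s\rangle+\|s\|^2/(2\mu).$$
Taking $s=-\mu\nabla\Gamma(w)$ gives $\|\nabla\Gamma(w)\|^2\le2\Gamma(w)/\mu$. Hence $\Gamma(w+s)\le(\sqrt{\Gamma(w)}+\|s\|/\sqrt{2\mu})^2$ for every $s$. ∎

### 2.2 Feedback control of the Lagrange multipliers

Write $W(x)=x-\mu\nabla f(x)$, and let $P_{\mathcal C}$ be the projection onto $\mathcal C$. In [1], the multiplier acts after the proximal operator, and the zero dynamics is $x^+=P_{\mathcal C}(\operatorname{prox}_{\mu g}(W(x)))$. The PŁ analysis there assumes
$$P_{\mathcal C}\circ\operatorname{prox}_{\mu g}=\operatorname{prox}_{\mu\bar g}. \tag{2}$$

**Proposition 1.** Choose orthonormal affine coordinates $x=(\eta,y)$ with $\mathcal C=\{y=0\}$. Then (2) holds if and only if $g(\eta,y)=g_1(\eta)+g_2(y)$ for some $g_1,g_2$.

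**Proof.** The right side of (2) depends only on $\eta$. Under (2), $\nabla_\eta M_{\mu g}$ is therefore independent of $y$, so $M_{\mu g}$ is separable. Since $M_{\mu g}^*=g^*+\frac\mu2\|\cdot\|^2$, both $g^*$ and $g$ are separable. Conversely, for separable $g$, both sides of (2) equal $(\operatorname{prox}_{\mu g_1}(\eta),0)$. ∎

**Remark 1.** Without (2), the equilibrium characterization in [1, Corollary 1] can fail. Take $f=\frac12x_1^2+\frac12(x_2-1)^2$, $g=|x_1|$ and the constraint $x_1=x_2$. The minimizer is the origin, but the zero dynamics maps it to $(\mu/2,\mu/2)$.

We therefore place the multiplier inside the proximal operator, as [4] does in continuous time. For a center $w$, the plant is
$$\mathcal P:\qquad p=\operatorname{prox}_{\mu g}(w-\mu C^\top\lambda),\qquad y=h(p). \tag{3}$$
One call evaluates (3), together with the concave dual function
$$\phi_w(\lambda)\doteq M_{\mu(g+\lambda^\top h)}(w)=g(p)+\lambda^\top y+\frac1{2\mu}\|p-w\|^2 .$$
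Its gradient is $y$ and is $\mu$-Lipschitz. By the Slater condition, $\max\phi_w=M_{\mu\bar g}(w)$.

If $y=0$, then $p=\operatorname{prox}_{\mu\bar g}(w)$. With $w=W(x)$, the zero dynamics of (3) is thus the proximal gradient method for $\bar F$. However, the linearizing input is now implicit, and the controller must search for it.

## 3 Proposed approach

The controller stores a multiplier $\bar\lambda$, initially zero, and a set $\mathcal S$ of points with known values of $g$, initially $\mathcal S_0$. Let
$$\hat g(z)=\min\Big\{\sum_{p\in\mathcal S}\alpha_pg(p):\ \alpha\ge0,\ \sum_p\alpha_p=1,\ \sum_p\alpha_pp=z\Big\}\ \ge g(z),$$
and define $\hat\phi_w\ge\phi_w$ by replacing $g$ with $\hat g$. Set
$$\ell=\phi_w(\bar\lambda),\qquad u=\max\hat\phi_w=M_{\mu(\hat g+\iota_{\mathcal C})}(w),\qquad \hat p=\operatorname{prox}_{\mu(\hat g+\iota_{\mathcal C})}(w).$$
The point $\hat p$ is a convex combination of stored points and satisfies $h(\hat p)=0$ exactly. Computing it is a quadratic program and requires no call. Weak duality and strong convexity of the proximal objective give
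$$\ell\le M_{\mu\bar g}(w)\le u,\qquad\|\hat p-\operatorname{prox}_{\mu\bar g}(w)\|^2\le2\mu(u-\ell). \tag{4}$$

Given a center $w$ and a stopping test, one *stage* of the controller runs as follows.

1. Evaluate (3) at $\lambda=\bar\lambda$ and add $p$ to $\mathcal S$.
2. Update $\ell$ and $u$. If the test passes, return $\hat p$.
3. Evaluate (3) at the centroid $\lambda$ of $\mathcal K=\{\hat\phi_w\ge\ell\}$ and add $p$ to $\mathcal S$. If $\phi_w(\lambda)>\ell$, set $\bar\lambda=\lambda$. Go to step 2.

Both $\mathcal S$ and $\bar\lambda$ are kept between stages. The next lemma shows that the amortized cost of a stage depends only on relative changes of the center and the tolerance.

**Lemma 2.** Let Assumptions 1–3 hold and let $\mu\in[\frac1{2L},\frac1L]$. Run stages with centers $w_0=W(x_0),w_1,\dots,w_{K-1}$. Suppose there are numbers $\tau_k\in(0,\Delta]$ such that the test of stage $k$ passes only if $u-\ell\le\tau_k$, and fails only if $u-\ell>\tau_k/2$. Define
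$$r_k=\frac{\|w_k-w_{k-1}\|}{\sqrt{2\mu}},\qquad q_k=1+\frac{\sqrt{\tau_k}+2r_k}{\sqrt{\tau_{k-1}}}.$$
Then every stage ends, and the total number of calls is at most
$$5mK+5m\sum_{k=1}^{K-1}\log q_k+2m\log\frac{\chi\Delta}{\tau_{K-1}}. \tag{5}$$

**Proof.** We use two facts about volumes. First, if $\phi$ is concave with maximum $u$, dilation about a maximizer gives
$$\operatorname{vol}\{\phi\ge u-ta\}\le t^m\operatorname{vol}\{\phi\ge u-a\}\qquad(a>0,\ t\ge1). \tag{6}$$
Second, by Grünbaum's theorem [15], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

During stage $k$, let $V=\operatorname{vol}\{\hat\phi_{w_k}\ge u-\tau_k\}$, and let $V_k$ be its final value. Since $\nabla\hat\phi_{w_k}$ is $\mu$-Lipschitz, this set contains a ball of radius $\sqrt{2\tau_k/\mu}$. Thus
$$V\ge(L\tau_k)^{m/2}. \tag{7}$$

*Start of a stage.* We claim that throughout stage $k$,
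$$\operatorname{vol}\{\hat\phi_{w_k}\ge\ell-\tau_k\}\le U_k,\qquad U_0\doteq\Lambda^m,\quad U_k\doteq q_k^{2m}V_{k-1}\ \ (k\ge1). \tag{8}$$
Within a stage $\hat\phi_{w_k}$ decreases and $\ell$ increases. It therefore suffices to prove (8) for the $\hat g$ and $\bar\lambda$ with which the stage starts.

For $k\ge1$, apply Lemma 1 to $\hat g+\iota_{\mathcal C}\ge g+\bar\lambda^\top h$. At the new center it gives $u-\ell\le(\sqrt{\tau_{k-1}}+r_k)^2$. Every $\lambda$ in the set (8) then satisfies
$$\max\hat\phi_{w_k}-\hat\phi_{w_k}(\lambda)\le(\sqrt{\tau_{k-1}}+r_k+\sqrt{\tau_k})^2.$$
Now apply Lemma 1 to $\hat g+\iota_{\mathcal C}\ge\hat g+\lambda^\top h$ and move back to the old center:
$$\max\hat\phi_{w_{k-1}}-\hat\phi_{w_{k-1}}(\lambda)\le q_k^2\tau_{k-1}.$$
Hence (8) follows from (6).

For $k=0$, add the constant $f(x_0)-\frac\mu2\|\nabla f(x_0)\|^2$ to the quadratic $\frac1{2\mu}\|z-w_0\|^2$. The result lies between $f(z)$ and $f(z)+2L\|z-x_0\|^2$. With this normalization,
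$$\max\phi_{w_0}\ge F^\star,\qquad\phi_{w_0}(\lambda)\le\hat\phi_{w_0}(\lambda)\le F^\star+B-\varrho\|\lambda\|.$$
A maximizer of $\phi_{w_0}$ thus has norm at most $B/\varrho$, and smoothness gives $\phi_{w_0}(0)\ge F^\star-B^2/(2L\varrho^2)$. Every point of the set (8) satisfies $\varrho\|\lambda\|\le2B+B^2/(2L\varrho^2)\le\varrho\Lambda$. This proves the claim.

*Within a stage.* After a call at $\lambda$ with output $y$, we have
$$\hat\phi_{w_k}(\lambda')\le\phi_{w_k}(\lambda)+y^\top(\lambda'-\lambda)\le\ell+y^\top(\lambda'-\lambda)\quad\text{for all }\lambda'.$$
If $y=0$, then $u=\ell$ and the test passes. Otherwise, a call in step 3 multiplies $\operatorname{vol}\mathcal K$ by at most $1-1/e$.

Consider the $j$-th call of the stage, $j\ge2$, and let primes denote quantities just before it. Then $\operatorname{vol}\mathcal K'\le(1-1/e)^{j-2}U_k$ and $u'-\ell'>\tau_k/2$. After the call, the set defining $V$ lies in $\{\hat\phi'_{w_k}\ge\ell'-\tau_k\}$. Applying (6) with $t=3$ gives
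$$V\le3^m(1-1/e)^{j-2}U_k. \tag{9}$$
This also holds for $j=1$, by (8). Together with (7), it shows that the stage ends.

*Total count.* Let $N$ be the total number of calls. Chaining (9) over the stages yields
$$(L\tau_{K-1})^{m/2}\le\Lambda^m3^{mK}(1-1/e)^{N-2K}\prod_{k=1}^{K-1}q_k^{2m}.$$
Taking logarithms and using $-\log(1-1/e)>0.45$ gives (5). ∎

### 3.1 Convergence analysis: strongly convex case

Here $\bar F$ is $\sigma$-strongly convex, with $\sigma=L/\kappa$, $\kappa\ge1$ and minimizer $x^\star$. We do not require $f$ to be convex; the first example in [1] has this structure. Set
$$\mu=\frac1{2L},\quad\vartheta=\frac1{2\sqrt\kappa},\quad R_k=\sqrt{\frac{6\Delta}\sigma}\Big(1-\frac\vartheta4\Big)^k,\quad\delta_k=\frac{R_k}{64\kappa}.$$
Starting from $z_0=x_0$, the closed loop is
$$\begin{aligned}
b_k&=(x_k+\vartheta z_k)/(1+\vartheta),\qquad w_k=W(b_k),\\
x_{k+1}&=\text{output of the stage with center }w_k\text{ and test }u-\ell\le L\delta_k^2,\\
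z_{k+1}&=(1-\vartheta)z_k+\vartheta b_k-(w_k-W(x_{k+1}))/\vartheta .
\end{aligned}\tag{10}$$
The outer recursion is Nesterov's scheme [16], with the subgradient taken at the new point as in [17].

**Theorem 1.** Let Assumptions 1–3 hold and let $\bar F$ be $L/\kappa$-strongly convex. Then (10) satisfies
$$\|x_K-x^\star\|^2\le\frac{6\kappa\Delta}{L}\,e^{-K/(4\sqrt\kappa)}.$$
The first $K\ge1$ steps use $2K$ gradients and $O(mK\log(2\kappa)+m\log\chi)$ calls.

**Proof.** We first analyze an exact step from $(x,z)$, with $x\in\operatorname{dom}\bar F$. Put
$$b=\frac{x+\vartheta z}{1+\vartheta},\quad x^+=\operatorname{prox}_{\mu\bar g}(W(b)),\quad v=\frac{W(b)-W(x^+)}\mu,$$
and let $\bar z=(1-\vartheta)z+\vartheta b$ and $z^+=\bar z-\mu v/\vartheta$. Then $v\in\nabla f(x^+)+\partial\bar g(x^+)$, so $v\in\partial\bar F(x^+)$ because $\bar F$ is convex. Also $\|\mu v-(b-x^+)\|\le\frac12\|b-x^+\|$. Squaring gives
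$$\langle v,b-x^+\rangle\ge\tfrac\mu2\|v\|^2+\tfrac{3L}4\|b-x^+\|^2.$$
Combine this with strong convexity and $\|x'-x^+\|^2\ge\frac12\|x'-b\|^2-\|b-x^+\|^2$. For every $x'$,
$$\bar F(x')\ge\bar F(x^+)+\langle v,x'-b\rangle+\tfrac\mu2\|v\|^2+\tfrac\sigma4\|x'-b\|^2.$$
Averaging the cases $x'=x$ and $x'=x^\star$ with weights $1-\vartheta$ and $\vartheta$ gives
$$\bar F(x^+)-F^\star\le(1-\vartheta)(\bar F(x)-F^\star)+\vartheta\langle v,\bar z-x^\star\rangle-\tfrac\mu2\|v\|^2-\tfrac{\vartheta\sigma}4\|b-x^\star\|^2.$$
Since $\sigma/4=\vartheta^2/(2\mu)$, we also have
$$\tfrac\sigma4\|z^+-x^\star\|^2=\tfrac\sigma4\|\bar z-x^\star\|^2-\vartheta\langle v,\bar z-x^\star\rangle+\tfrac\mu2\|v\|^2.$$
Add these relations and use convexity of the squared norm. The function
$$\mathcal V(x,z)=\big(\tfrac4\sigma(\bar F(x)-F^\star)+\|z-x^\star\|^2\big)^{1/2}$$
then satisfies $\mathcal V(x^+,z^+)\le(1-\vartheta/2)\mathcal V(x,z)$.

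To handle the errors, define $\tilde x_0=x_0$, $\tilde x_{k+1}=\operatorname{prox}_{\mu\bar g}(w_k)$ and $\tilde z_k=z_k+(x_k-\tilde x_k)/\vartheta$. By (4), $\|x_{k+1}-\tilde x_{k+1}\|\le\delta_k$. The exact step from $(\tilde x_k,\tilde z_k)$ has $b=b_k$ and $x^+=\tilde x_{k+1}$. Since $W$ is $3/2$-Lipschitz, setting $\delta_{-1}=0$ we get
$$\|\tilde z_{k+1}-z^+\|\le\frac{(1-\vartheta)\delta_{k-1}+\frac52\delta_k}\vartheta\le\frac{4\delta_k}\vartheta=\frac{\vartheta R_k}4.$$
The function $\mathcal V$ is 1-Lipschitz in $z$, and $\mathcal V(x_0,x_0)\le R_0$. By induction, $\mathcal V(\tilde x_k,\tilde z_k)\le R_k$.

It follows that $\|\tilde x_k-x^\star\|\le R_k/\sqrt2$, and hence $\|x_k-x^\star\|\le R_k$. This is the stated rate. It also follows that $\|b_k-x^\star\|\le R_k$, so $\|w_k-w_{k-1}\|\le3R_{k-1}$. Lemma 2 applies with $\tau_k=L\delta_k^2\le\Delta$ and $q_k\le2+384\kappa$. Since $\log(\Delta/\tau_{K-1})=O(K+\log\kappa)$, the count follows. ∎

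### 3.2 Convergence analysis: proximal PŁ condition

Let $\mu=1/L$. The controller keeps a number $\gamma_k\ge g(x_k)$, with $\gamma_0=g(x_0)$. The closed loop is
$$\begin{aligned}
w_k&=W(x_k),\qquad c_k=\gamma_k+\tfrac L2\|x_k-w_k\|^2,\\
x_{k+1}&=\text{output of the stage with center }w_k\text{ and test }u-\ell\le\tfrac12(c_k-\ell),\\
\gamma_{k+1}&=\hat g(x_{k+1}).
\end{aligned}\tag{11}$$
It does not use $\kappa$, $\Delta$, $\chi$ or the target accuracy.

**Theorem 2.** Let Assumptions 1–3 hold and let (1) be $\kappa$-PŁ. The iterates of (11) are feasible and satisfy
$$\bar F(x_k)-F^\star\le\Big(1-\frac1{2\kappa}\Big)^k\Delta.$$
They either reach a minimizer or converge exponentially to one. For every $\varepsilon\in(0,1)$, an iterate with $\bar F(x_k)-F^\star\le\varepsilon\Delta$ is reached within $K_\varepsilon=\lceil2\kappa\log(1/\varepsilon)\rceil$ gradient evaluations and
$$19\,mK_\varepsilon+2m\log(\kappa\chi/\varepsilon)$$
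calls.

**Proof.** Define
$$E_k=f(x_k)+\gamma_k-F^\star,\qquad\tau_k=c_k-M_{\mu\bar g}(w_k)=\mathcal D(x_k)+\gamma_k-g(x_k).$$
Smoothness of $f$ gives $\mathcal D(x)\le\bar F(x)-F^\star$. With the PŁ condition and $\gamma_k\ge g(x_k)$, this yields
$$E_k/\kappa\le\tau_k\le E_k. \tag{12}$$
If $\tau_k=0$, then $x_k$ is optimal, so suppose that $\tau_k>0$.

By (4), $c_k-u\le\tau_k\le c_k-\ell$. A failed test therefore gives $u-\ell>\tau_k/2$. A passed test gives
$$u-\ell\le c_k-u\le\tau_k,\qquad c_k-u\ge\tau_k/2.$$
At the end of the stage, $u=\gamma_{k+1}+\frac L2\|x_{k+1}-w_k\|^2$. Smoothness also gives
$$f(x_{k+1})-f(x_k)\le\tfrac L2\|x_{k+1}-w_k\|^2-\tfrac L2\|x_k-w_k\|^2.$$
Consequently,
$$E_{k+1}\le E_k+u-c_k\le E_k-\tau_k/2\le\Big(1-\frac1{2\kappa}\Big)E_k.$$
This proves the rate, because $\bar F(x_k)-F^\star\le E_k$ and $E_0\le\Delta$.

Both $x_k$ and $x_{k+1}$ are $\tau_k$-minimizers of the $L$-strongly convex function $\bar g+\frac L2\|\cdot-w_k\|^2$. Hence
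$$\|x_{k+1}-x_k\|\le2\sqrt{2\tau_k/L}.$$
By (12), these lengths are bounded by a geometric sequence. The iterates therefore converge exponentially, and their limit is optimal by lower semicontinuity.

Since $W$ is 2-Lipschitz, $r_{k+1}\le4\sqrt{\tau_k}$. Lemma 1, applied to $\gamma_{k+1}+\iota_{\{x_{k+1}\}}\ge\bar g$, gives
$$\sqrt{\tau_{k+1}}\le\sqrt{u-M_{\mu\bar g}(w_k)}+r_{k+1}\le5\sqrt{\tau_k}.$$
Thus $q_{k+1}\le14$. Let $K\le K_\varepsilon$ be the first index with $E_K\le\varepsilon\Delta$. If $K\ge1$, then $\tau_{K-1}\ge\varepsilon\Delta/\kappa$ by (12). The count follows from (5), since $5+5\log14<19$. ∎

**Remark 2.** These theorems bound the number of oracle evaluations. The controller's memory grows, and exact centroids are expensive. The proof of Lemma 2 only needs each cut to remove a fixed fraction of the volume, so approximate centroids [18] can be used with different constants.

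## 4 Lower bounds

We start from a smooth function whose coordinates can only be discovered one at a time. We then embed it in a problem of the form (1) in which each discovery takes $m+1$ calls.

### 4.1 Chains and their constrained extension

Fix a nondecreasing $C^\infty$ function $\omega$ with $\omega=0$ on $(-\infty,\frac14]$ and $\omega=1$ on $[\frac12,\infty]$. Given scales $1\ge s_1\ge\dots\ge s_T>0$ and a constant $t_0\in[1,\infty]$, write $t_k=\xi_k/s_k$ and
$$\Xi=\{\xi\in\mathbb R^T:\ t_0\ge t_1\ge\dots\ge t_T\ge0\}.$$

**Definition 2.** A function $\varphi\in C^2(\mathbb R^T)$ is a *chain* with constant $L_0$ if $\|\nabla^2\varphi\|\le L_0$ on $\Xi$ and, for every $k$ and every $\xi\in\Xi$ with $\xi_j=0$ for all $j>k$:

- **(C1)** $\partial_k\varphi(\xi)\ge-s_k$;
- **(C2)** $\partial_k\varphi(\xi)\ge0$ if $t_{k-1}\le\frac12$.

Let $x=(\eta,y)\in\mathbb R^{2(m+1)T}\times\mathbb R^m$ and $h(x)=y$. The instance depends on two kinds of hidden data.

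- A *frame* of $(m+1)T$ orthonormal vectors in $\mathbb R^{2(m+1)T}$. The coordinates of $\eta$ along them are denoted by $\xi_k$ and $\zeta_{k,i}$, for $k\le T$ and $i\le m$.
- For each $k$, a signed permutation $a_{k,1},\dots,a_{k,m}$ of $e_1,\dots,e_m$.

We introduce auxiliary variables $\beta_{k,i}$ and set
$$\theta_k=\sum_i\beta_{k,i},\qquad A\beta=\sum_{k,i}s_k\beta_{k,i}a_{k,i},\qquad\pi_k=\omega(t_{k-1})-\omega(t_k).$$
On $\Xi$ we have $\pi_k\ge0$ and $\sum_k\pi_k\le1$. Let $\mathcal Z$ be the polyhedron of all $z=(\xi,\zeta,\beta)$ satisfying
$$\xi\in\Xi,\quad\beta\ge0,\quad\theta_k\le s_k,\quad\xi_k+\sum_{l\ge i}\beta_{k,l}\le\sqrt m\,\zeta_{k,i}\qquad\text{for all }k,i. \tag{13}$$
With $\delta=1/(6m^{3/2})$, define
$$\Phi(\xi,\beta)=\varphi(\xi)+\sum_k\Big[\tfrac12\theta_k^2+\theta_k\xi_k+3s_k\theta_k(1-2\pi_k)+\frac{s_k}m\sum_i i\,\beta_{k,i}\Big],$$
$$\Psi(x)=\min_\beta\big\{\Phi(\xi,\beta)+3\|A\beta-y/\delta\|_1:\ (\xi,\zeta,\beta)\in\mathcal Z\big\}.$$
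For $\sigma\ge0$, the instance is
$$f(x)=-\frac L2\|x\|^2,\qquad g(x)=\Psi(x)+\frac{L+\sigma}2\|x\|^2. \tag{14}$$
We take $x_0=0$ and $\mathcal S_0=\{0\}\cup\{(0,\pm e_i):i\le m\}$. At these points only $\beta=0$ is admissible, so their values do not depend on the hidden data.

The variables $\beta_{k,i}$ are decoys. When the chain reaches link $k$, we have $\pi_k=1$, and they are more attractive than $\xi_k$ unless the multiplier matches the hidden signs. The variables $\zeta_{k,i}$ order the decoys, so that a call with a small step cannot expose them all at once. On the constraint set, the decoys have no effect, as we now show.

**Lemma 3.** There is $L\ge\max\{4,L_0\}$, depending only on $L_0$ and $\omega$, such that $\Phi+\frac L2\|\xi\|^2$ is convex on $\mathcal Z$ and (14) satisfies Assumptions 1–3. Moreover,
$$\bar F(x)=\varphi(\xi)+\frac\sigma2\|\eta\|^2 \tag{15}$$
if $y=0$, $\xi\in\Xi$ and $\xi_k\le\sqrt m\,\zeta_{k,i}$ for all $k,i$. Otherwise $\bar F(x)=+\infty$.

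**Proof.** Let dots denote derivatives along a line. The second derivative of the $k$-th bracket in $\Phi$ is
$$\dot\theta_k^2+2\dot\theta_k(\dot\xi_k-6s_k\dot\pi_k)-6s_k\theta_k\ddot\pi_k\ \ge\ -(\dot\xi_k-6s_k\dot\pi_k)^2-6s_k^2|\ddot\pi_k|.$$
Since $s_k\le s_{k-1}$, this is at least $-c(\dot\xi_{k-1}^2+\dot\xi_k^2)$, where $c$ depends only on $\omega$ and $\dot\xi_0=0$. Thus $L=\max\{4,L_0+2c\}$ gives the required convexity. The function $g$ is then a partial minimum of a closed convex function over a bounded variable $\beta$. It is therefore proper, closed and convex. Assumption 2 is immediate, and Assumption 3 holds with $\varrho=1/\sqrt m$.

For (15), note that $\beta=0$ is admissible whenever some $\beta$ is. Since $\|\sum_i\beta_{k,i}a_{k,i}\|_1=\theta_k$, the triangle inequality gives
$$2s_k\theta_k\le\|A\beta\|_1+\sum_js_j\theta_j\quad\text{for every }k.$$
Multiplying by $\pi_k$ and summing yields $\sum_ks_k\theta_k(1-2\pi_k)+\|A\beta\|_1\ge0$. All other terms containing $\beta$ are nonnegative. Hence $\beta=0$ is optimal when $y=0$. ∎

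### 4.2 Each link costs $m+1$ calls

**Theorem 3.** Fix a chain, $\sigma\ge0$ and $1\le K<T$. For every algorithm making at most $(m+1)K$ calls, the hidden data in (14) can be chosen so that its output satisfies $\xi_k=0$ and $\zeta_{k,i}=0$ for all $k>K$ and all $i$.

**Proof.** *Reduction of a call.* A call $(w,\mu)$ minimizes $\Psi(x)+\frac1{2\gamma}\|x-\bar x\|^2$, where $1/\gamma=L+\sigma+1/\mu$ and $\bar x=\gamma w/\mu$. The component of $\bar\eta$ orthogonal to the frame is returned unchanged. Eliminating $y$ leaves the minimization over $\mathcal Z$ of
$$J(z)=\Phi(\xi,\beta)+H(A\beta)+\frac1{2\gamma}\big(\|\xi-\bar\xi\|^2+\|\zeta-\bar\zeta\|^2\big),$$
where
$$H(a)=\min_y\Big\{3\|a-y/\delta\|_1+\frac1{2\gamma}\|y-\bar y\|^2\Big\}.$$
The function $H$ is a translated Moreau envelope of $3\|\cdot\|_1$ with parameter $\gamma/\delta^2$. Therefore
$$\|\nabla H\|_\infty\le3,\qquad\langle\nabla H(a)-\nabla H(a'),a-a'\rangle\ge\frac\gamma{\delta^2}\|\nabla H(a)-\nabla H(a')\|^2. \tag{16}$$
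Since $1/\gamma>L$, the function $J$ is convex and coercive on $\mathcal Z$. With $v=\nabla H(A\beta)$, and with the term in $\theta_{T+1}$ omitted, its derivatives are
$$\begin{aligned}
\partial_{\xi_j}J&=\partial_j\varphi+\theta_j+6\omega'(t_j)\Big(\theta_j-\frac{s_{j+1}}{s_j}\theta_{j+1}\Big)+\frac{\xi_j-\bar\xi_j}\gamma,\\
\partial_{\beta_{j,l}}J&=\theta_j+\xi_j+s_j\Big(3-6\pi_j+\frac lm+\langle v,a_{j,l}\rangle\Big),\\
\partial_{\zeta_{j,l}}J&=(\zeta_{j,l}-\bar\zeta_{j,l})/\gamma.
\end{aligned}\tag{17}$$

*The adversary.* Order the *slots* $(k,i)$, with $k\le T$ and $i\le m+1$, lexicographically. For $i\le m$, slot $(k,i)$ owns the variables $\zeta_{k,i}$ and $\beta_{k,i}$. Slot $(k,m+1)$ owns $\xi_k$. Each slot thus has one frame vector. Successive calls are assigned to successive slots.

At the call assigned to $(k,i)$, choose its frame vector orthogonal to the earlier frame vectors and to the $\eta$-parts of all queries so far, including the current one. Later frame vectors will obey the same rule. Thus $\bar\xi$ and $\bar\zeta$ vanish in the current slot and in all later slots.

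Let $\mathcal Z^\circ\subset\mathcal Z$ be the set on which the variables of all later slots vanish. Let $\mathcal Z^-\subset\mathcal Z^\circ$ be the set on which those of the current slot vanish as well.

If $i\le m$, take a minimizer $z^-$ of $J$ on $\mathcal Z^-$ and put $v^-=\nabla H(A\beta^-)$. Choose $a_{k,i}$ to minimize $\langle v^-,a\rangle$ among the signed coordinate vectors orthogonal to $a_{k,1},\dots,a_{k,i-1}$. Whatever is chosen later,
$$\langle v^-,a_{k,i}\rangle\le0,\qquad\langle v^-,a_{k,i}\rangle\le\langle v^-,a_{k,l}\rangle\quad(l>i). \tag{18}$$
For any $i$, let $z^\circ$ minimize $J$ on $\mathcal Z^\circ$, and put $v^\circ=\nabla H(A\beta^\circ)$. All these choices use only data already fixed. We prove in four steps that $z^\circ$ minimizes $J$ on the whole of $\mathcal Z$, for every admissible choice of the later data.

*Step 1: later links are inactive.* We first show that $t_k^\circ\le\frac14$. This is clear if $\xi_k^\circ=0$. Otherwise $i=m+1$, and decreasing $\xi_k$ is feasible in $\mathcal Z^\circ$. By (17) and (C1),
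$$0\ge\partial_{\xi_k}J(z^\circ)\ge-s_k+4\xi_k^\circ.$$
For every $j>k$ we now have $t^\circ_{j-1}\le\frac14$ and $\pi_j=0$. By (C2), (16) and (17), at $z^\circ$,
$$\partial_{\xi_j}J\ge0,\qquad\partial_{\beta_{j,l}}J\ge0\qquad(j>k). \tag{19}$$
The derivative with respect to the $\zeta$-variable of any later slot is zero.

*Step 2: the new decoy barely changes $v$.* Suppose $i\le m$ and let $b=\beta^\circ_{k,i}$. Setting $\beta_{k,i}$ and $\zeta_{k,i}$ to zero in $z^\circ$ gives a point $z'\in\mathcal Z^-$. The optimality conditions of $z^\circ$ and $z^-$ are
$$\langle\nabla J(z^\circ),z^\circ-z^-\rangle\le0,\qquad\langle\nabla J(z^-),z'-z^-\rangle\ge0.$$
At $z^-$ we have $\partial_{\beta_{k,i}}J\ge-6$ and $\partial_{\zeta_{k,i}}J=0$. Hence
$$\langle\nabla J(z^\circ)-\nabla J(z^-),z^\circ-z^-\rangle\le-\langle\nabla J(z^-),z^\circ-z'\rangle\le6b.$$
By Lemma 3, (16) and $\zeta^\circ_{k,i}\ge b/\sqrt m$, the left side is at least
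$$\frac{b^2}{\gamma m}+\frac\gamma{\delta^2}\|v^\circ-v^-\|^2.$$
Since $6b-b^2/(\gamma m)\le9\gamma m$, we conclude that
$$\|v^\circ-v^-\|\le3\delta\sqrt m=\frac1{2m}. \tag{20}$$
This bound does not depend on the step size.

*Step 3: the new decoy dominates the rest of its link.* Suppose again that $i\le m$. By (17), (18) and (20), at $z^\circ$,
$$\partial_{\beta_{k,l}}J-\partial_{\beta_{k,i}}J\ge s_k\Big(\frac{l-i}m-\frac1m\Big)\ge0\qquad(l>i). \tag{21}$$
Since $\xi_k^\circ=0$, we have $\partial_{\xi_k}J=\partial_k\varphi+\theta_k^\circ$. Suppose this derivative is negative. Then (C1) gives $\theta_k^\circ<s_k$, and (C2) gives $t^\circ_{k-1}>\frac12$, so $\pi_k=1$. In this case,
$$\partial_{\beta_{k,i}}J\le\theta_k^\circ+s_k\big(-3+1+\tfrac12\big)\le\theta_k^\circ-s_k\le\partial_{\xi_k}J. \tag{22}$$

*Step 4: optimality on $\mathcal Z$.* Take $z\in\mathcal Z$ close to $z^\circ$ and construct $\tilde z$ as follows.

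- If $i\le m$, add $\sum_{l>i}\beta_{k,l}$ to $\beta_{k,i}$.
- If $i\le m$ and $\partial_{\xi_k}J(z^\circ)<0$, also add $\xi_k$ to $\beta_{k,i}$.
- Set the variables of all later slots to zero.

For the current and earlier slots, the left sides of the last constraints in (13) do not increase. The total $\theta_k$ can increase only in the second operation. There $\theta_k^\circ<s_k$ and $\xi_k^\circ=0$, so its bound still holds for $z$ close enough to $z^\circ$. Thus $\tilde z\in\mathcal Z^\circ$.

Relations (19), (21) and (22) give $\langle\nabla J(z^\circ),z-\tilde z\rangle\ge0$. Optimality on $\mathcal Z^\circ$ gives $\langle\nabla J(z^\circ),\tilde z-z^\circ\rangle\ge0$. Adding these inequalities and using convexity shows that $z^\circ$ minimizes $J$ on $\mathcal Z$.

*Conclusion.* The $\eta$-part of the answer differs from $\bar\eta$ only along frame vectors already fixed. Its $y$-part is the minimizer defining $H(A\beta^\circ)$. Its $\Psi$-value is $\Phi(\xi^\circ,\beta^\circ)+3\|A\beta^\circ-y/\delta\|_1$. None of these depends on later choices, so every answer is correct for the final instance.

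When the algorithm stops, choose the remaining frame vectors orthogonal to the $\eta$-parts of all queries and of the output, and complete the signed permutations arbitrarily. There is enough room, since $(m+1)T+(m+1)K+1\le2(m+1)T$. No slot with $k>K$ has been reached, which proves the theorem. ∎

### 4.3 Optimal rates

**Theorem 4.** There are absolute constants $c$ and $\kappa_0$ with the following property. Let $m,K\ge1$ and $\kappa\ge\kappa_0$, and consider any algorithm making at most $(m+1)K$ calls. There are instances of (1) satisfying Assumptions 1–3, with
$$n=m+4(m+1)K,\quad f=-\tfrac L2\|x\|^2,\quad\Delta=\bar F(x_0)-F^\star,\quad\chi\le(m\kappa)^c,$$
on which its output $\hat x$ obeys the following bounds.

**(a)** On a $\kappa$-PŁ instance,
$$\bar F(\hat x)-F^\star\ge\tfrac12e^{-cK/\kappa}\Delta,\qquad\operatorname{dist}^2(\hat x,\mathcal X^\star)\ge\tfrac12e^{-cK/\kappa}\operatorname{dist}^2(x_0,\mathcal X^\star).$$

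**(b)** On an instance with $L/\kappa$-strongly convex $\bar F$,
$$\|\hat x-x^\star\|^2\ge\tfrac12e^{-cK/\sqrt\kappa}\|x_0-x^\star\|^2\ge e^{-cK/\sqrt\kappa}\Delta/L.$$

**Proof.** Let $T=2K$ and $\nu(t)=\omega(t-\frac14)$. Thus $\nu=0$ for $t\le\frac12$ and $\nu=1$ for $t\ge\frac34$. On $\Xi$, both chains below have tridiagonal Hessians whose entries are bounded in terms of $\omega$ alone, because the scales are nonincreasing. The constant $L$ of Lemma 3 is therefore absolute. We will use
$$\frac{\sum_{k=K+1}^{2K}r^{k-1}}{\sum_{k=1}^{2K}r^{k-1}}=\frac{r^K}{1+r^K}\ge\frac{r^K}2\qquad(0<r<1), \tag{23}$$
and $r\ge e^{-2(1-r)}$ for $r\in[\frac12,1]$.

(a) Take $\sigma=0$, $t_0=1$, $r=1-40L/\kappa\ge\frac12$ and $s_k^2=r^{k-1}$. Let
$$\varphi(\xi)=\sum_{k=1}^Ts_k^2\big(1-\nu(t_{k-1})t_k\big).$$
On $\Xi$ we have $\partial_k\varphi\le-s_k\nu(t_{k-1})$, with equality when the later coordinates vanish. Hence (C1) and (C2) hold. Each summand is nonnegative on $\Xi$, and $\varphi=0$ exactly when every $t_k=1$. Thus $F^\star=0$.

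To verify the PŁ condition, fix $x\in\operatorname{dom}\bar F$. Let $k$ be the first index with $t_k<\frac34$, or $k=T$ if there is none. Put $S=\sum_{j\le k}s_j^2(1-t_j)$. If $k<T$, then $s_k^2\le4S$. In all cases,
$$\bar F(x)\le S+\sum_{j>k}s_j^2\le\frac{4S}{1-r}.$$
Let $\alpha=1/(5L)$. For each $j\le k$, increase $\xi_j$ by $\alpha s_j(1-t_j)$, and increase each $\zeta_{j,i}$ by $1/\sqrt m$ times that amount. The resulting point $x'$ lies in $\operatorname{dom}\bar F$, and $\|x'-x\|^2\le2\alpha^2S$. Since $\partial_j\varphi\le-s_j$ for $j\le k$,
$$\bar F(x')\le\bar F(x)-\alpha S+\tfrac L2\alpha^2S.$$
For our $f$, Definition 1 reads $\mathcal D(x)=\max_z\{\bar F(x)-\bar F(z)-L\|z-x\|^2\}$. Therefore
$$\mathcal D(x)\ge\big(\alpha-\tfrac52L\alpha^2\big)S=\frac S{10L}\ge\frac{1-r}{40L}\bar F(x)=\frac{\bar F(x)}\kappa.$$

Now choose the hidden data by Theorem 3. Then $\bar F(\hat x)\ge\sum_{k>K}s_k^2$. Every minimizer has $\xi_k=s_k$ and $\zeta_{k,i}\ge s_k/\sqrt m$, so $\operatorname{dist}^2(\hat x,\mathcal X^\star)\ge2\sum_{k>K}s_k^2$. At the initial point, $\Delta=\sum_ks_k^2$ and $\operatorname{dist}^2(0,\mathcal X^\star)=2\Delta$. Both bounds follow from (23).

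(b) Take $\sigma=L/\kappa\le\frac18$, $t_0=\infty$, $r=1-\sqrt{2\sigma}$ and $s_k=r^{k-1}$ for $k\le T+1$. With $\psi(t)=\int_0^t\nu$, let
$$\varphi(\xi)=-s_1\xi_1+s_{T+1}\xi_T+\sum_{k=2}^Ts_{k-1}s_k\,\psi\Big(\frac{\xi_{k-1}-\xi_k}{s_{k-1}}\Big).$$
This function is convex, so $\bar F$ is $\sigma$-strongly convex by (15). Its derivatives are
$$\partial_k\varphi=-s_k\nu_k+s_{k+1}\nu_{k+1},$$
where $\nu_1=\nu_{T+1}=1$ and $\nu_k=\nu((\xi_{k-1}-\xi_k)/s_{k-1})$ otherwise. This gives (C1) and (C2).

For fixed $\xi\in\Xi$, minimizing (15) over the other coordinates gives $\zeta_{k,i}=\xi_k/\sqrt m$ and the value $\varphi(\xi)+\sigma\|\xi\|^2$. The point $\xi_k^\star=s_k/(1-r)$ belongs to $\Xi$. There every $\nu_k$ equals one, and
$$\partial_k\varphi+2\sigma\xi_k^\star=-s_k(1-r)+\frac{2\sigma s_k}{1-r}=0.$$
So $\xi^\star$ is optimal, and $\|x^\star\|^2=2\|\xi^\star\|^2$. Theorem 3 gives $\|\hat x-x^\star\|^2\ge2\sum_{k>K}(\xi_k^\star)^2$. The first inequality follows from (23), with $r^2$ in place of $r$. Strong convexity and smoothness of $\varphi+\sigma\|\cdot\|^2$ give
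$$\sigma\|\xi^\star\|^2\le\Delta\le L\|\xi^\star\|^2=\tfrac L2\|x^\star\|^2,$$
which proves the second.

Finally, in both cases $\frac12\le\Delta=O(\kappa^{3/2})$, $\varrho=m^{-1/2}$ and $B=O(\Delta+m^{3/2})$. Thus $\chi$ is bounded by a fixed power of $m\kappa$. ∎

**Corollary 1.** Let $\kappa\ge\kappa_0$, with $\kappa_0$ a sufficiently large absolute constant, and let $0<\varepsilon\le1/(m\kappa)$. Consider instances of any dimension that satisfy Assumptions 1–3 and $\chi\le(m\kappa)^c$.

- On $\kappa$-PŁ problems, the optimal worst-case number of calls to reach $\bar F(x)-F^\star\le\varepsilon\Delta$ is
$$\Theta\big(m\kappa\log(1/\varepsilon)\big).$$
- On problems with $L/\kappa$-strongly convex $\bar F$, reaching $L\|x-x^\star\|^2\le\varepsilon\Delta$ requires $\Omega(m\sqrt\kappa\log(1/\varepsilon))$ calls, and $O(m\sqrt\kappa\log\kappa\log(1/\varepsilon))$ calls suffice.

**Proof.** Here $\log(\kappa\chi)=O(\log(1/\varepsilon))$, so Theorems 1 and 2 give the upper bounds. By Theorem 4, $(m+1)K$ calls are insufficient whenever $K<\frac\kappa c\log\frac1{2\varepsilon}$ in the first case, and whenever $K<\frac{\sqrt\kappa}c\log\frac1\varepsilon$ in the second. ∎

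**Remark 3.** For sufficiently large $\kappa$ and $\varepsilon\le1/16$, deterministic first-order methods need $\Omega(\kappa\log(1/\varepsilon))$ gradients on smooth PŁ functions [8, Theorem 3]. In the regime of Corollary 1, the controller (11) therefore attains the optimal order of gradients and of proximal calls in the same run.

## 5 Conclusions

Under the proximal PŁ condition, global exponential convergence needs no compatibility between the nonsmooth term and the linear constraints. The cost is a factor of order $m$ in the number of proximal evaluations. A feedback linearization controller with memory attains this factor, and no deterministic algorithm can reduce it, even with a known quadratic smooth term. The factor persists when the constrained objective is strongly convex but its smooth part is not convex.

Three questions remain open. The strongly convex bounds differ by a factor $\log\kappa$. The lower bounds do not cover randomized algorithms. Finally, we have bounded oracle evaluations only, and a controller with the same guarantees, bounded memory and cheap updates would be needed in practice.
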